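\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Wa}{\mathcal{W}_2}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal kinetic sampling\\ beyond global Lipschitz continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sampling from a strongly log-concave distribution on $\R^d$ whose potential has a gradient growing like $|x|^{l+1}$. The tamed kinetic Langevin schemes of Lytras and Mertikopoulos reach accuracy $\eps$ in $\tO(\eps^{-1})$ steps, or $\tO(\eps^{-1/2})$ with a regular Hessian, times a power of $d$ that increases without bound with $l$. We construct a kinetic sampler that preserves the target exactly, evaluates only gradients and needs no warm start. It reaches accuracy $\eps$ in $2$-Wasserstein and total variation distance with an expected number $d^{(l+1)/(l+2)}\operatorname{polylog}(d/\eps)$ of gradient evaluations. This is sublinear in $d$ for every $l$, and no local Lipschitz condition is required. We also prove a matching lower bound for every $l>0$. For $l\ge1+\sqrt5$ it holds even under the local Lipschitz condition of Lytras and Mertikopoulos.
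\end{abstract}

\section{Introduction}
Let $\pi\propto e^{-u}$ be a probability measure on $\R^d$, with $u$ strongly convex. We want to draw an approximate sample from $\pi$ while evaluating $\nabla u$ as few times as possible. Kinetic methods attach a velocity to the position. The standard examples discretize the underdamped Langevin SDE
\[
d\theta_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla u(\theta_t)\,dt+\sqrt{2\gamma}\,dB_t .
\]
For globally Lipschitz $\nabla u$ these methods are well understood \cite{cheng,monmarche}. In that setting, recent algorithms depend polylogarithmically on the accuracy \cite{ccdr,ccrz,cclz,ygc} or subpolynomially on the dimension \cite{openai,guo}.

When $\nabla u$ grows superlinearly, explicit schemes can diverge, and the usual remedy is to tame the drift \cite{tula,jls,ln,wz}. Lytras and Mertikopoulos \cite{LM} designed a taming that keeps strong monotonicity, and obtained contractive exponential and OBABO schemes. Their complexity in Wasserstein and total variation distance is $\tO(\eps^{-1})$. For OBABO it improves to $\tO(\eps^{-1/2})$ if the Hessian is locally Lipschitz. If the local Lipschitz constant of $\nabla u$ grows like $|x|^l$, their restrictions on friction and stepsize force at least order $d^{l+2}$ iterations. Indeed, any bound that pays a power of the Lipschitz constant on a ball of radius $\sqrt d$ has a dimension exponent that grows linearly in $l$. This leaves two questions.
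\begin{itemize}
\item Can a kinetic sampler reach high accuracy with a dimension exponent that stays bounded as $l$ grows?
\item What is the best possible exponent?
\end{itemize}
Our contributions are the following.
\begin{enumerate}
\item \textbf{An unbiased kinetic scheme that uses only gradients.} We add one coordinate to the position and let the potential act through collisions. The size of a velocity update does not grow with $|\nabla u|$, so no taming is needed.
\item \textbf{Contraction in relative entropy.} One iteration contracts the relative entropy by a factor $3/4$, up to an additive term that invariance later removes.
\item \textbf{Non-asymptotic guarantees in Wasserstein and total variation distance.} Accuracy $\eps$ costs $d^{(l+1)/(l+2)}\operatorname{polylog}(d/\eps)$ gradients in expectation, under strong convexity and a growth bound alone. For quartic potentials the exponent is $3/4$.
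\item \textbf{Optimality.} No algorithm has a smaller exponent on this class, even if it may also evaluate $u$. Under the stronger assumptions of \cite{LM} the exponent is at least $\min\{l/4,(l+1)/(l+2)\}$, so our scheme is optimal there too when $l\geq1+\sqrt5$.
\end{enumerate}

\noindent\textbf{Notation.}
We write $\mathcal L(X)$ for the law of $X$, $\Wa$ for the $2$-Wasserstein distance, $\KL$ for relative entropy, $\Ent$ for differential entropy, and $\TV(\varrho,\varrho')=\sup_E|\varrho(E)-\varrho'(E)|$. The relation $\varrho\le M\pi$ means $d\varrho/d\pi\le M$, and $\pi(f)=\int f\,d\pi$. We put $t_\pm=\max\{\pm t,0\}$ and use the sub-exponential norm $\|X\|_{\exp}=\inf\{t>0:\E e^{|X|/t}\le2\}$. A Rayleigh variable has density $te^{-t^2/2}$ on $(0,\infty)$. The positive constants $C,c$ depend only on the exponent $l$ and may change from line to line.

\section{Preliminaries}
\subsection{Blanket assumptions}
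Let $u\in C^1(\R^d)$ and $h:=\nabla u$.
\begin{assumption}[Strong convexity]\label{A1}
For some $m>0$ and all $x,x'$, $\ip{h(x)-h(x')}{x-x'}\ge m|x-x'|^2$.
\end{assumption}
\begin{assumption}[Polynomial growth]\label{A2}
For some $L,l>0$ and all $x$, $|h(x)-h(0)|\le L(1+|x|)^{l+1}$.
\end{assumption}
Assumption \ref{A2} is weaker than the condition imposed in \cite{LM}, namely
\begin{equation}\label{eq-LL}
|h(x)-h(x')|\le L(1+|x|+|x'|)^l|x-x'|.
\end{equation}
From now on we take
\[
m=1,\qquad L\ge1,\qquad \min u=0 .
\]
This loses no generality. Passing to $u(\cdot/\sqrt m)$ replaces $L$ by $\max\{1,Lm^{-1/2},Lm^{-(l+2)/2}\}$, $h(0)$ by $h(0)/\sqrt m$, and $\Wa$ by $\sqrt m\,\Wa$. The algorithm never sees the additive constant in $u$. We count gradient evaluations, and treat real arithmetic and draws from standard distributions as exact.

\subsection{The lifted kinetic scheme}
The scheme has one parameter $D\ge\max\{D_0,\,d+L+|h(0)|^2\}$. Here $D_0$ is a large constant depending only on $l$, and the phrase ``for large $D$'' refers to its choice. Set
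\begin{equation}\label{eq-param}
\iota=\log D,\qquad r=(D/L)^{\frac1{l+2}},\qquad
\Lambda=\frac Dr=L^{\frac1{l+2}}D^{\frac{l+1}{l+2}},\qquad B=\frac{\Lambda}{\iota^{9}} .
\end{equation}
Then $1\le r\le\sqrt D$, and $\sqrt D\le B\le\Lambda\le D$ for large $D$. Moreover $D/\Lambda^2\le D^{-l/(l+2)}$, which tends to $0$.

For $z=(x,y)\in\R^d\times\R$ and $t\in\R$ define
\[
\psi(z)=u(x)-\Lambda y,\qquad \varphi(t)=B\log\cosh\frac{t}{2B},\qquad \eta(dt)\propto e^{-\varphi(t)}dt .
\]
Both $\psi$ and $\varphi$ are convex. The measure $\eta$ is the law of $B\log(G_1/G_2)$, where $G_1,G_2$ are independent Gamma variables of shape $B/2$. The lifted target and its phase-space version are
\[
\mu(dz)\propto e^{-u(x)-\varphi(\psi(z))}dz,\qquad \Pi=\mu\otimes\mathcal N(0,I_{d+1}).
\]
Under $\mu$, the pair $(x,\psi)$ has law $\pi\otimes\eta$. Let $e$ be the unit vector in the direction of $y$. For a velocity $w=(v,\omega)\in\R^d\times\R$ put
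\begin{gather*}
\nu=\frac{\nabla\psi}{|\nabla\psi|},\qquad s=\ip\nu w,\qquad
g=\ip{\nabla\psi}{w}=\ip{h(x)}v-\Lambda\omega,\\
\chi=1+\varphi'(\psi)=\frac12+\frac{e^{\psi/B}}{1+e^{\psi/B}}\in\Big(\frac12,\frac32\Big).
\end{gather*}

\begin{definition}\label{def-scheme}
The process $(Z_t,W_t)$, with $Z_t=(X_t,Y_t)$ and $W_t=(V_t,\Omega_t)$, follows the \emph{flights} $\dot z=w$, $\dot w=-\Lambda e$. At rate $\lambda=\chi g_+$ it undergoes a \emph{collision}
\[
w\longmapsto w-(s+R)\nu ,
\]
where $R$ is a fresh Rayleigh variable.

The Markov kernel $P$ on $\R^d$ acts as follows. Given $x$, draw independently $\psi_0\sim\eta$, $W_0\sim\mathcal N(0,I_{d+1})$, and a time $\tau\in[0,4]$ with density $\kappa(t)=(4-t)/8$. Start the process at $Z_0=(x,(u(x)-\psi_0)/\Lambda)$ and return $X_\tau$.
\end{definition}

We write $\psi_t,g_t,\chi_t,s_t$ for the values along the process. Note that $\dot\psi_t=g_t$. Since $h$ is monotone, any two times $t<t'$ of one flight satisfy
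\begin{equation}\label{eq-mono}
g_{t'}-g_t\ge\Lambda^2(t'-t).
\end{equation}

\section{Gradient-only implementation}\label{sec-impl}
The implementation stores $\psi_0$ and the path of $(X_t,W_t)$, and never computes $Y_t$. One evaluation of $h$ gives $g$ and $\nu$ at a given time. The only quantity that is not available is $\chi_t$, which depends on $\psi_t=\psi_0+\int_0^tg$. We replace it by a coin with the right mean. Let $\delta=\iota^{-10}$.

\begin{definition}\label{def-impl}
\emph{Brackets.} When a flight starts at time $t_0$, consider $g$ along the uninterrupted flight on $[t_0,4]$, and let $\Gamma=2+\max\{|g_{t_0}|,|g_4|\}$. Bisect $[t_0,4]$ recursively. Stop at an interval $[a,b]$ as soon as
\[
\text{\rm(i)}\ \ g_b-g_a\le\delta\big(1+\operatorname{dist}(0,[g_a,g_b])\big)
\qquad\text{or}\qquad \text{\rm(ii)}\ \ b-a\le\delta/\Gamma .
\]
On such an interval set $\underline g=g_a$ and $\overline g=g_b$. These step functions are kept for the times up to the next collision. By \eqref{eq-mono}, $\underline g\le g\le\overline g$.

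\emph{The coin at time $t$.} Let $\overline\psi_t=\psi_0+\int_0^t\overline g$ and $\beta=e^{\overline\psi_t/B}$. Repeat the following steps until a value is returned.
\begin{enumerate}
\item With probability $1/(1+\beta)$, return $0$.
\item Otherwise draw a Poisson process on $[0,t]$ with intensity $(\overline g-\underline g)/B$. Keep each point with probability $(\overline g-g)/(\overline g-\underline g)$. If no point is kept, return $1$.
\end{enumerate}

\emph{Collisions.} Propose times at rate $\frac32\overline g_+$. At a proposed time toss a fresh coin $\mathsf c$, and accept with probability $(\frac12+\mathsf c)g_+/(\frac32\overline g_+)$.
\end{definition}

\begin{lemma}\label{lem-impl}
The construction has the following properties.
\begin{enumerate}
\item The brackets of one flight cost at most $C\delta^{-1}\log^2(\Gamma/\delta)$ gradients.
\item For $t$ in that flight, $\int_{t_0}^t(\overline g-\underline g)\le\delta\big(6+\int_{t_0}^t|g|\big)$ and $\int_{t_0}^t\overline g_+\le6+2\int_{t_0}^tg_+$.
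\item Given the past, the coin at time $t$ has mean $\chi_t-\frac12$. Its expected cost is at most
\[
\exp\Big(\frac1B\Big[2\int_0^t(\overline g-\underline g)-(\psi_t)_-\Big]\Big).
\]
\end{enumerate}
In particular, accepted times occur at rate $\chi g_+$, and $P$ is simulated exactly.
\end{lemma}
The proof is in Section \ref{sec-props}.

\begin{remark}
The width $B$ balances two needs. An iteration has $\mathcal O(\Lambda)$ flights, and the coin is cheap only if their brackets locate $\psi_t$ to within about $B$. On the other hand, collisions act as a friction on $\psi$, and our bound on its effect is small only if $B\ll\Lambda$. The choice \eqref{eq-param} meets both needs at a polylogarithmic price.
\end{remark}

\section{Main results}
\subsection{Results for the lifted kinetic scheme}
We begin with contraction.

\begin{theorem}\label{th-contr}
We have $\pi P=\pi$. Moreover:
\begin{enumerate}
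\item[(i)] If $\varrho\le e^D\pi$, then $\KL(\varrho P\|\pi)\le\frac34\KL(\varrho\|\pi)+C\log D$.
\item[(ii)] Let $K\ge1$, and let $D$ exceed a threshold depending only on $K$ and $l$. If $\varrho\le D^K\pi$, then $\KL(\varrho P\|\pi)\le\frac34\KL(\varrho\|\pi)+\frac1{400}$.
\end{enumerate}
\end{theorem}

The cost of an iteration is controlled even far from equilibrium.

\begin{theorem}\label{th-cost}
If the input has law $\varrho\le e^D\pi$, then one iteration uses at most $C\Lambda\log^{12}D$ evaluations of $h$ in expectation, and no evaluation of $u$.
\end{theorem}

Together these give the main theorem.

\begin{theorem}\label{th-main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\eps\in(0,\frac12)$, and take
\[
D=C_0\big(d\log(2d)+L+|h(0)|^2+\log(1/\eps)\big),
\]
with $C_0$ a large constant depending only on $l$. Let $(\theta_n)$ be the chain with kernel $P$, with $\theta_0$ uniform on $[-d^{-1/2},d^{-1/2}]^d$. Put $n_0=2\lceil4\log D\rceil$. Then, for every $n$,
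\begin{gather*}
\TV(\mathcal L(\theta_n),\pi)\le\max\big\{4^{-\lfloor n/n_0\rfloor},e^{-3D/4}\big\},\\
\tfrac12\Wa^2(\mathcal L(\theta_n),\pi)\le\KL(\mathcal L(\theta_n)\|\pi)\le D\,\TV(\mathcal L(\theta_n),\pi).
\end{gather*}
Consequently, the chain reaches $\TV\le\eps$, $\Wa\le\eps$ and $\KL\le\eps^2$ with an expected number of gradient evaluations at most
\[
C\,L^{\frac1{l+2}}D^{\frac{l+1}{l+2}}\,\log^{13}D\,\log(D/\eps).
\]
For fixed $m,L,l$ and $|h(0)|=\mathcal O(\sqrt d)$, this is $d^{\frac{l+1}{l+2}}\operatorname{polylog}(d/\eps)$.
\end{theorem}
Appending an independent Gaussian velocity gives the same guarantees for the kinetic Gibbs measure $\pi\otimes\mathcal N(0,I_d)$ considered in \cite{LM}.

\subsection{Lower bounds}
Here an algorithm is any randomized adaptive procedure, and a query at $x$ returns both $u(x)$ and $h(x)$. The algorithm \emph{samples from a class} if, for each $u$ in the class, its output law $\varrho$ satisfies $\TV(\varrho,\pi)\le\frac12$ or $\Wa(\varrho,\pi)\le1$. Its cost is the supremum over the class of the expected number of queries.

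\begin{theorem}\label{th-lower}
Fix $l>0$ and let $d$ be large enough. Consider potentials with $h(0)=0$ that satisfy Assumption \ref{A1} with $m=1$.
\begin{enumerate}
\item[(i)] Sampling from those that satisfy Assumption \ref{A2} with $L=1$ costs at least $c\,d^{\frac{l+1}{l+2}}/\sqrt{\log d}$.
\item[(ii)] Sampling from those that satisfy \eqref{eq-LL} with $L=1$ costs at least $c\min\big\{d^{l/4},\,d^{\frac{l+1}{l+2}}/\sqrt{\log d}\big\}$.
\end{enumerate}
\end{theorem}

Since $l/4\ge(l+1)/(l+2)$ exactly when $l\ge1+\sqrt5$, we obtain the following.

\begin{corollary}
Up to logarithmic factors, the optimal cost is $d^{(l+1)/(l+2)}$ in class {\rm(i)} for every $l>0$, and in class {\rm(ii)} for every $l\ge1+\sqrt5$. This holds whether or not values of $u$ are available.
\end{corollary}

\subsection{Comparison with related literature}
Theorem \ref{th-main} improves the convergence theorems of \cite{LM} in both accuracy and dimension. It uses the same oracle and weaker assumptions on $u$.

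A stronger benchmark comes from recent samplers for globally smooth targets. Under \eqref{eq-LL} one may localize $u$ to a ball of radius $\tO(\sqrt d)$, where the condition number is $\varkappa=\tO(d^{l/2})$. Granting this localization at no cost, those samplers give the following exponents.
\begin{center}
\begin{tabular}{llll}
\hline
Reference & Smooth bound & Start & Exponent of $d$\\
\hline
\cite{cclz} & $\varkappa d^{1/5}$ & cold & $l/2+1/5$\\
\cite{guo}, using \cite{openai} & $\varkappa(d+\varkappa+\eps^{-1})^{o(1)}$ & cold & $l/2+o(1)$\\
\cite{ygc} & $\varkappa^{6/7}d^{1/4}$ & cold & $3l/7+1/4$\\
\cite{ccrz} & $\varkappa^{2/3}d^{1/3}$ & cold & $(l+1)/3$\\
\cite{ygc} & $\varkappa^{1/2}d^{1/4}$ & warm & $(l+1)/4$\\
Theorem \ref{th-main} & & cold & $(l+1)/(l+2)$\\
\hline
\end{tabular}
\end{center}
Our exponent is below every other cold-start entry once $l>\sqrt2$, and below the warm-start entry once $l>2$. Under Assumption \ref{A2} alone the smooth results do not apply. The bounds for general log-concave targets in \cite{kv25,kv26a,kv26b,lpst} use values or membership queries and are at least quadratic in $d$.

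We know of no earlier polynomial lower bound for these classes. The Gaussian instances of \cite{chewi} give none, because a Gaussian in the class has bounded condition number. The bound of \cite{zs} at fixed condition number is $\exp(c\log^{1/3}d)$.

Several ingredients come from earlier work.
\begin{itemize}
\item Adding a height variable is a soft version of the epigraph lifting in \cite{kv25}. Reflected dynamics from a warm start are analyzed in \cite{lpst}.
\item The collision rule is the forward event-chain variant \cite{mds} of the bouncy particle sampler \cite{bps}. It is also used in \cite{ygc}.
\item The coin combines the two-coin method \cite{glr} with a Poisson coin \cite{bpr}. Such coins were used for gradient-only sampling in \cite{ccdr}.
\item Bounding the second time derivative of $\Wa^2$ by relative entropies is due to Lu \cite{lu}. Versions for randomized Hamiltonian Monte Carlo appear in \cite{mw,mitra,br}. Proposition \ref{prop-second} adapts that argument.
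\item Hiding directions inside a maximum goes back to \cite{ny}.
\end{itemize}
The new steps are the wide lifting that makes gradients sufficient, the collision count under a growth bound, the control of the collision force in Section \ref{sec-contr}, and hard instances that respect \eqref{eq-LL}.

The results have limits. For $l<1+\sqrt5$ we do not determine the optimal exponent under \eqref{eq-LL}, and for small $l$ the table contains smaller exponents than ours. Our scheme is piecewise deterministic and does not discretize the SDE. We do not prove the pathwise contraction or the log-Sobolev inequality for the iterates that \cite{LM} obtain for their schemes. Constants and logarithmic powers are large and have not been optimized.

\section{Proof Strategy}
\subsection{Cost of an iteration}
Convexity and the bound $u\le CD$ on the ball of radius $r$ give $r|h(x)|\le\ip{h(x)}x+CD$ everywhere. Summed over collisions, the two terms on the right are controlled by the balance laws for $\ip{X_t}{V_t}$ and for $\Omega_t$. This yields $\mathcal O(D/r)$ collisions. The growth of $h$ outside this small ball enters the cost only through a logarithm.

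\subsection{Contraction and convergence}
Collisions exert the mean force $-A\nabla\psi$, where $A\ge0$ depends on the velocity. Since $A\ge0$, convexity of $\psi$ can be used in Lu's argument. What remains is a scalar error term involving $A-1$ and $\psi$. Far from equilibrium we bound it through the balance law for $\psi_t\Omega_t$, which brings the entropy down to $\mathcal O(\log D)$. From there we use the entropy produced by collisions, which shows that the normal velocity is nearly Gaussian. This gives constant total variation error from every $e^D$-warm start, and exact invariance turns that into geometric decay.

\subsection{Lower bounds}
We force the target to have large coordinates along $k$ hidden directions, using a smoothed maximum that reveals about one direction per query. This function is too sharp to be allowed near the origin. There we replace it by a flatter one that reveals nothing new, and we join the two convexly.

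\section{Proof section}
Throughout this section $X_0\sim\varrho\le e^D\pi$, the process is initialized as in Definition \ref{def-scheme}, and it runs on all of $[0,4]$. We write $H=\KL(\varrho\|\pi)$, so $H\le D$. Let $J$ be the number of collisions and $U=\int_0^4(g_t)_+\,dt$.

\subsection{Proof of properties of the scheme}\label{sec-props}
\begin{proof}[Proof of Lemma \ref{lem-impl}]
(1) If (i) fails on $[a,b]$, then $\int_{g_a}^{g_b}dt/(1+|t|)\ge\delta/2$. Since $g$ is increasing and $|g|\le\Gamma$, at most $4\delta^{-1}\log(1+\Gamma)$ intervals are split at each level. By (ii), splitting occurs on at most $1+\log_2(4\Gamma/\delta)$ levels. Each split costs one gradient.

(2) The intervals of type (ii) contribute at most $(\delta/\Gamma)\cdot2\Gamma=2\delta$ to $\int(\overline g-\underline g)$. On an interval of type (i) we have $\overline g-\underline g\le\delta(1+|g|)$ and $\overline g_+\le g_++\delta(1+g_+)$. Now integrate over a time interval of length at most $4$.

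(3) The kept points form a Poisson process with intensity $(\overline g-g)/B$. Step 2 therefore returns $1$ with probability $p=e^{(\psi_t-\overline\psi_t)/B}$. Hence the coin has mean $\beta p/(1+\beta p)=\chi_t-\frac12$.

Let $\Delta=\int_0^t(\overline g-\underline g)$. The expected number of executions of step 2 is
\[
\frac{\beta}{1+\beta p}\le\frac{\min\{1,\beta p\}}{p}\le e^{(\Delta-(\psi_t)_-)/B}.
\]
Each execution costs $\Delta/B\le e^{\Delta/B}$ gradients on average.
\end{proof}

For a function $f$ on phase space put $\bar f(z,w)=\E f(z,w-s\nu+R\nu)$, with $R$ Rayleigh. This function does not depend on the normal velocity $s$. Under $\Pi$, given $z$ and $w-s\nu$, the variable $s$ is standard Gaussian.

\begin{lemma}\label{lem-inv}
If $\varrho\le M\pi$, the process does not explode and $\mathcal L(Z_t,W_t)=f_t\Pi$ with $f_t\le M$. The measure $\Pi$ is invariant, so $\pi P=\pi$ and $\KL(f_t\Pi\|\Pi)\le H$. Moreover,
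\begin{equation}\label{eq-diss}
\int_0^4\!\!\int|g|\Big(\sqrt{f_t}-\sqrt{\bar f_t}\Big)^2d\Pi\,dt\le2H .
\end{equation}
\end{lemma}
\begin{proof}
Identify $\Pi$ with its density, which is proportional to $\exp(-\Lambda y-|w|^2/2-\psi-\varphi(\psi))$. Let $\lambda^-=\chi g_-$, and let $\mathrm D_t$ denote the time derivative along flights. Flights preserve volume and the quantity $\Lambda y+|w|^2/2$, so $\mathrm D_t\Pi=(\lambda^--\lambda)\Pi$.

Weighting a standard Gaussian by $s_+$ gives the Rayleigh law. Hence collisions remove mass from a density $f\Pi$ at rate $\lambda f\Pi$, and return it at rate $\lambda^-\bar f\,\Pi$.

Let $f^k_t\Pi$ be the sub-probability density of the state on the event of at most $k$ collisions by time $t$, and put $f^{-1}=0$. Conditioning on the last collision gives
\[
\mathrm D_tf^k_t=\lambda^-\big(\overline{f^{k-1}_t}-f^k_t\big),\qquad f^k_0=f_0=\frac{d\varrho}{d\pi}(x).
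\]
By induction, $f^k_t\le M$. The expected number of collisions is therefore at most $4M\Pi(\lambda)$, which is finite, so there is no explosion. The increasing limit $f_t\le M$ is the density of the state, and it solves $\mathrm D_tf_t=\lambda^-(\bar f_t-f_t)$. Taking $M=1$ proves invariance. The bound on $\KL(f_t\Pi\|\Pi)$ then follows by data processing.

For $\epsilon>0$, the function $f=f_t+\epsilon$ solves the same equation and is bounded above and away from zero. Let $\Phi(p)=p\log p$ and
\[
\mathfrak b(p,q)=\Phi(p)-\Phi(q)-\Phi'(q)(p-q)\ge(\sqrt p-\sqrt q)^2 .
\]
The chain rule along flights gives, in integrated form,
\begin{align*}
-\frac d{dt}\int\Phi(f)\,d\Pi
&=\int\big[(\lambda-\lambda^-)\Phi(f)-\lambda^-\Phi'(f)(\bar f-f)\big]d\Pi\\
&=\int\big[\lambda\,\mathfrak b(f,\bar f)+\lambda^-\mathfrak b(\bar f,f)\big]d\Pi .
\end{align*}
The second line uses $\int(\lambda-\lambda^-)\Phi(\bar f)\,d\Pi=0$ and $\int\lambda\Phi'(\bar f)(f-\bar f)\,d\Pi=0$. Both follow by integrating over $s$ first. Now integrate in time, use $\chi\ge\frac12$, and let $\epsilon\to0$ with Fatou's lemma.
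\end{proof}

In particular, all moments of $(Z_t,W_t)$ are finite uniformly in $t$. This justifies Dynkin's formula for the test functions of polynomial growth used below.

\begin{lemma}\label{lem-mom}
Uniformly in $t\in[0,4]$:
\begin{enumerate}
\item[(a)] $\big\||X_t|^2+|W_t|^2\big\|_{\exp}\le CD$;
\item[(b)] $\E\psi_t^2+\E(u(X_t)-\pi(u))^2\le CD(H+1)$;
\item[(c)] $\E\sup_{t\le4}\Omega_t^2\le C(H+\iota)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Strong convexity gives $|x|^2\le4u(x)+2|h(0)|^2$. By Lemma \ref{lem-mgf} and $f_t\le e^D$, we get $\E\exp((|X_t|^2+|W_t|^2)/8)\le e^{CD}$. Jensen's inequality gives the claim.

(b) Let $S$ be $\psi$ or $u-\pi(u)$. By Lemma \ref{lem-mgf}, $\Pi(e^{\vartheta S})\le e^{8D\vartheta^2}$ for $|\vartheta|\le\frac14$. Chernoff's bound then shows that $S'=\min\{S^2/D,|S|\}$ satisfies $\Pi(e^{cS'})\le C$. So $\E S'\le C(H+1)$ by \eqref{eq-DV}.

Next, $S^2\le8DS'+S^2\mathbf 1_{|S|>8D}$. Since $\Pi(|S|>b)\le2e^{D/2-b/4}$ and $f_t\le e^D$, the last term has expectation at most $C$.

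(c) Collisions increase $\Omega_t$, so $\Omega_t+\Lambda t$ is nondecreasing. Take a grid of $[0,4]$ with mesh at most $1/\Lambda$ and at most $4\Lambda+2$ points $t_j$. Then $\sup_t|\Omega_t|\le1+\max_j|\Omega_{t_j}|$. For the stationary process,
\[
\E\exp\big(\max_j\Omega_{t_j}^2/4\big)\le\sqrt2(4\Lambda+2).
\]
The law of our path has relative entropy $H$ with respect to the stationary path law, so \eqref{eq-DV} gives the claim.
\end{proof}

\begin{lemma}\label{lem-count}
$\|J\|_{\exp}+\|U\|_{\exp}+\big\|\sum_{i\le J}R_i\big\|_{\exp}\le C\Lambda$, where $R_i$ is the Rayleigh variable of the $i$-th collision.
\end{lemma}
\begin{proof}
We have $u(0)\le|h(0)|^2/2$. Hence, for $|x'|\le r$,
\[
u(x')\le u(0)+|h(0)|r+Lr(2r)^{l+1}\le CD .
\]
Convexity and $u\ge0$ give $u(x')\ge\ip{h(x)}{x'-x}$. Maximizing over $x'$ yields $r|h(x)|\le\ip{h(x)}x+CD$, and therefore
\begin{equation}\label{eq-key}
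|\nabla\psi|\le r^{-1}\ip{h(x)}x+C\Lambda .
\end{equation}
Let $x_i$ and $\nabla\psi_i$ be the values at the $i$-th collision, and let $I_i\ge R_i$ be the size of the velocity jump. Following $\ip{X_t}{V_t}$ and $\Omega_t$ over $[0,4]$ gives the identities
\begin{align*}
\sum_{i\le J}\frac{I_i\ip{h(x_i)}{x_i}}{|\nabla\psi_i|}&=\int_0^4|V_t|^2dt+\ip{X_0}{V_0}-\ip{X_4}{V_4},\\
\sum_{i\le J}\frac{I_i\Lambda}{|\nabla\psi_i|}&=4\Lambda+\Omega_4-\Omega_0 .
\end{align*}
By Lemma \ref{lem-mom}(a), the right-hand sides have sub-exponential norms at most $CD$ and $C\Lambda$. So \eqref{eq-key} gives $\|\sum_{i\le J}I_i\|_{\exp}\le C\Lambda$.

Extend $(R_i)$ to an infinite i.i.d.\ sequence, and let $J^*=\sup\{j\ge0:\sum_{i\le j}R_i\le j/2\}$. Since $\E R>1$, Chernoff's bound gives $\|J^*\|_{\exp}\le C$. Also $J\le J^*+2\sum_{i\le J}R_i$, which bounds $J$.

Finally, realize the collision times by i.i.d.\ standard exponential clocks $E_i$. Since $g_+\le2\lambda$,
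\[
U\le2\sum_{i\le J+1}E_i\le4(J+1)+2\sup_{j\ge0}\sum_{i\le j}(E_i-2).
\]
The supremum has bounded sub-exponential norm, again by Chernoff's bound.
\end{proof}

\subsection{Proof of the cost bound}
\begin{proof}[Proof of Theorem \ref{th-cost}]
Let $N=|W_0|+4\Lambda+\sum_{i\le J}R_i$. On every flight, including its continuation up to time $4$, we have $|w|\le N$ and $|x|\le|X_0|+4N$. By Assumption \ref{A2} and Lemmas \ref{lem-mom} and \ref{lem-count}, the largest value of $\log(\Gamma/\delta)$ over all flights has $L^4$ norm at most $C\iota$. By Lemma \ref{lem-impl}(1) and Cauchy--Schwarz, the brackets cost at most $C\Lambda\delta^{-1}\iota^2=C\Lambda\iota^{12}$ in expectation.

For the proposals and coins, put $\mathcal V=2U+|\psi_0|+6(J+1)$. Then $\|\mathcal V\|_{\exp}\le C\Lambda$, and $\int_0^4\overline g_+\le\mathcal V$ by Lemma \ref{lem-impl}(2). Since $\int_0^t|g|=2\int_0^tg_++\psi_0-\psi_t$, the same lemma gives
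\[
\int_0^t(\overline g-\underline g)\le\delta\big(\mathcal V+(\psi_t)_-\big).
\]
As $2\delta\le1$, the bound in Lemma \ref{lem-impl}(3) is at most $e^{2\delta\mathcal V/B}=e^{2\mathcal V/(\Lambda\iota)}$. Integrating against the proposal rate, the expected cost of proposals and coins is at most
\[
\tfrac32\E\big[\mathcal V\big(1+e^{2\mathcal V/(\Lambda\iota)}\big)\big]\le C\Lambda
\]
for large $D$.
\end{proof}

\subsection{Proof of contraction rates}\label{sec-contr}
The generator applied to the velocity gives the mean force
\[
F=-\Lambda e-A\nabla\psi,\qquad A=\chi\,a(s),\qquad a(s)=s_+(s+\E R)\ge0 .
\]
For a standard Gaussian $s$ we have $\E a(s)=\frac12+\frac12=1$. We write $F_t,A_t$ for the values along the process.

\begin{proposition}\label{prop-second}
Let $\hat\eta$ be either $\eta$ or the uniform law on $[-1,0]$. Let $t\mapsto\mathcal E_t$ be integrable on $[0,4]$. Suppose that
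\begin{equation}\label{eq-E}
\Ent(\psi_t)-\Ent(\hat\eta)-\E\big[(A_t-1)(\psi_t-\hat\psi)\big]\le\mathcal E_t
\end{equation}
for every $t$ and every $\hat\psi\sim\hat\eta$ that is conditionally independent of $W_t$ given $Z_t$. Then
\[
\KL(\varrho P\|\pi)\le\frac{17}{24}H+\frac{CD}{\Lambda^2}(H+1)+\frac13\int_0^4\kappa(t)\,\mathcal E_t\,dt .
\]
\end{proposition}
\begin{proof}
Let $\hat\mu$ be the law on $\R^{d+1}$ under which $(x,\psi)\sim\pi\otimes\hat\eta$. Put $H_t=\KL(\mathcal L(X_t)\|\pi)$.

\medskip\noindent\textbf{Step 1: Smoothing.}
Fix $\sigma\in(0,1)$ and an independent $\xi\sim\mathcal N(0,I_{d+1})$, and let $\tilde Z_t=Z_t+\sigma\xi$. Let $k$ be the density of $\sigma\xi$, so that $\tilde Z_t$ has density $p_t(z)=\E k(z-Z_t)>0$. Let $b_t(z)$ and $\Theta_t(z)$ be the conditional mean and covariance of $W_t$ given $\tilde Z_t=z$. Dynkin's formula gives
\[
\partial_tp+\nabla\!\cdot(pb)=0,\qquad
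\partial_t(pb)+\nabla\!\cdot\big(p(b\otimes b+\Theta)\big)=\E[F_t\,k(z-Z_t)] .
\]
In particular, $b$ is $C^1$ in $(t,z)$. By (A3) in the Appendix, the solution of $\dot\Xi_t=b_t(\Xi_t)$ with $\Xi_0\sim p_0$ exists almost surely on $[0,4]$, and $\Xi_t\sim p_t$. Its acceleration is $\ddot\Xi_t=\alpha_t(\Xi_t)$, where
\begin{equation}\label{eq-acc}
p\,\alpha=\E[F_t\,k(z-Z_t)]-\nabla\!\cdot(p\Theta).
\end{equation}
Differentiating $k$ shows that, with $W'=W_t-b_t(\tilde Z_t)$,
\[
\alpha_t(\tilde Z_t)=\E\big[F_t+\sigma^{-1}\ip{W'}\xi W'\,\big|\,\tilde Z_t\big].
\]
So $\Xi_t,\dot\Xi_t,\ddot\Xi_t$ are bounded in $L^4$ uniformly in $t$. They are almost surely continuous, and hence $t\mapsto\Xi_t$ is $C^2$ with values in $L^2$.

\medskip\noindent\textbf{Step 2: Semiconcavity.}
Let $\mathsf w(t)=\frac12\Wa^2(p_t,\hat\mu)$, and let $T_t$ be the Brenier map from $p_t$ to $\hat\mu$. Then $\mathsf w$ is the minimum, over random variables $\zeta\sim\hat\mu$, of the $C^2$ functions $\frac12\E|\Xi_t-\zeta|^2$. Their second derivatives are uniformly bounded, so $\mathsf w$ is semiconcave.

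At time $t$ the minimum is attained by $\zeta=T_t(\Xi_t)$. Therefore, for almost every $t$,
\begin{equation}\label{eq-w2}
\mathsf w''(t)\le\int\big(|b_t|^2+\ip{z-T_t}{\alpha_t}\big)p_t\,dz .
\end{equation}
Likewise $\mathsf w'(0+)\le0$, because $b_0=0$. The singular part of $\mathsf w''$ is nonpositive, so
\begin{equation}\label{eq-taylor}
0\le\mathsf w(4)\le\mathsf w(0)+8\int_0^4\kappa(t)\,\mathsf w''(t)\,dt .
\end{equation}

\medskip\noindent\textbf{Step 3: The second derivative.}
Fix $t$ and insert \eqref{eq-acc} into \eqref{eq-w2}. The distributional derivative of $T=T_t$ dominates its almost-everywhere derivative $\nabla T$ in the positive semidefinite order, and $\Theta\succeq0$. Integrating by parts, we get
\[
-\int\ip{z-T}{\nabla\!\cdot(p\Theta)}\,dz\le\int\tr\big(\Theta(I-\nabla T)\big)p\,dz .
\]
To justify this, insert smooth cutoffs increasing to $1$. The limit exists because $|z-T|\,(p\tr\Theta+|\nabla\!\cdot(p\Theta)|)$ is integrable by Cauchy--Schwarz.

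Since $\tr(\Theta\nabla T)\ge d+1+\log\det\Theta+\log\det\nabla T$, we have
\[
|b|^2+\tr\big(\Theta(I-\nabla T)\big)\le2\KL\big(\mathcal N(b,\Theta)\|\mathcal N(0,I)\big)-\log\det\nabla T .
\]
The relative entropy on the right is at most that of $\mathcal L(W_t\mid\tilde Z_t=z)$, because Gaussians maximize entropy at given covariance. By convexity and the chain rule, its average is at most
\[
\E\,\KL\big(\mathcal L(W_t\mid Z_t)\,\|\,\mathcal N(0,I)\big)=\KL(f_t\Pi\|\Pi)-\KL(\mathcal L(Z_t)\|\mu)\le H-H_t .
\]
By (A2), $-\int p\log\det\nabla T=\Ent(\tilde Z_t)-\Ent(\hat\mu)$.

It remains to treat the force. Put $\hat Z=(\hat X,\hat Y)=T(\tilde Z_t)$ and $\hat\psi=\psi(\hat Z)$. This $\hat\psi$ is admissible in \eqref{eq-E}. Since $\xi$ is centered and independent of $F_t$, the force contributes $\E\ip{Z_t-\hat Z}{F_t}$. Convexity of $\psi$ and $A_t\ge0$ give
\begin{align*}
\ip{Z_t-\hat Z}{F_t}&\le-\Lambda(Y_t-\hat Y)-A_t(\psi_t-\hat\psi)\\
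&=u(\hat X)-u(X_t)-(A_t-1)(\psi_t-\hat\psi).
\end{align*}
The map $z\mapsto(x,\psi)$ has constant Jacobian, so subadditivity of entropy gives
\[
\Ent(Z_t)-\Ent(\hat\mu)\le\Ent(X_t)-\Ent(\pi)+\Ent(\psi_t)-\Ent(\hat\eta).
\]
Also $H_t=\E u(X_t)-\pi(u)-\Ent(X_t)+\Ent(\pi)$. Altogether,
\[
\mathsf w''(t)\le2H-3H_t+\mathcal E_t+\Ent(\tilde Z_t)-\Ent(Z_t).
\]

\medskip\noindent\textbf{Step 4: Removing the smoothing.}
The difference $\Ent(\tilde Z_t)-\Ent(Z_t)$ is nonnegative. It is bounded uniformly in $t$ and $\sigma$, because the densities and second moments of $Z_t$ are. It tends to $0$ as $\sigma\to0$, by upper semicontinuity of entropy under $\Wa$-convergence. So \eqref{eq-taylor} and convexity of relative entropy give
\[
\KL(\varrho P\|\pi)\le\int_0^4\kappa H_t\,dt\le\frac23H+\frac1{48}\Wa^2(\mathcal L(Z_0),\hat\mu)+\frac13\int_0^4\kappa\,\mathcal E_t\,dt .
\]
Couple the $x$-coordinates optimally and recall that $y=(u(x)-\psi)/\Lambda$. Then (A1) and Lemmas \ref{lem-mom}(b) and \ref{lem-mgf} give
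\[
\Wa^2(\mathcal L(Z_0),\hat\mu)\le2H+CD\Lambda^{-2}(H+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-contr}(i)]
Invariance was shown in Lemma \ref{lem-inv}. Take $\hat\eta$ uniform on $[-1,0]$. Then $\Ent(\hat\eta)=0$, and $(A_t-1)\hat\psi\le1$ because $A_t\ge0$. Lemma \ref{lem-mom}(b) gives $\E\psi_t^2\le CD^2$, so $\Ent(\psi_t)\le C\iota$. Thus \eqref{eq-E} holds with
\[
\mathcal E_t=C\iota-\E[(A_t-1)\psi_t].
\]
The last component of $F$ is $\Lambda(A-1)$, so Dynkin's formula gives
\[
\frac d{dt}\E[\psi_t\Omega_t]=\E[g_t\Omega_t]+\Lambda\,\E[(A_t-1)\psi_t].
\]
Multiply by $\kappa$ and integrate by parts. Use $\int_0^4|g|=2U+\psi_0-\psi_4$, Cauchy--Schwarz, and Lemmas \ref{lem-mom} and \ref{lem-count}. This yields
\begin{align*}
\Big|\int_0^4\kappa\,\E[(A_t-1)\psi_t]\,dt\Big|
&\le\frac C\Lambda\Big\|\sup_t|\Omega_t|\Big\|_{L^2}\Big(\|U\|_{L^2}+\sup_t\|\psi_t\|_{L^2}\Big)\\
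&\le C\sqrt{H+\iota}+\frac{C\sqrt D}{\Lambda}(H+\iota).
\end{align*}
For large $D$ this is at most $H/100+C\iota$. Proposition \ref{prop-second} now gives the claim, since $D/\Lambda^2\to0$.
\end{proof}

For part (ii) we need to know that $f_t$ depends only weakly on the normal velocity.

\begin{lemma}\label{lem-local}
$\displaystyle\int_0^4\!\!\int|f_t-\bar f_t|\,d\Pi\,dt\le C\sqrt{(H+1)\iota/\Lambda}$.
\end{lemma}
\begin{proof}
Let $\mathsf m$ be the measure $(f_t+\bar f_t)\,d\Pi\,dt$. We claim that its total mass is at most $C$, and that
\begin{equation}\label{eq-occ}
\mathsf m(|g|\le\gamma)\le C\gamma/\Lambda\qquad\text{for all }\gamma>0 .
\end{equation}
By \eqref{eq-mono}, each flight spends time at most $2\gamma/\Lambda^2$ in $\{|g|\le\gamma\}$. Since $\E J\le C\Lambda$, this proves the claim for the part with density $f_t$.

For the other part, use $g=|\nabla\psi|s$ and $|\nabla\psi|\ge\Lambda$, and integrate over $s$ first. This gives
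\[
c\Lambda\int_0^4\!\!\int\bar f_t\,d\Pi\,dt\le\int_0^4\!\!\int\lambda\bar f_t\,d\Pi\,dt=\int_0^4\!\!\int\lambda f_t\,d\Pi\,dt=\E J\le C\Lambda .
\]
The Gaussian probability of $\{|s|\le\gamma/\Lambda\}$ is at most $\gamma/\Lambda$, so the claim follows.

By \eqref{eq-occ}, the region $\{|g|\le\sqrt\Lambda\}$ contributes at most $C/\sqrt\Lambda$ to the integral in the statement. A dyadic decomposition of $[\sqrt\Lambda,\Lambda]$, together with the bound on the total mass, gives
\[
\int_{|g|>\sqrt\Lambda}|g|^{-1}\,d\mathsf m\le C\iota/\Lambda .
\]
By Cauchy--Schwarz and \eqref{eq-diss}, the region $\{|g|>\sqrt\Lambda\}$ therefore contributes at most $C\sqrt{H\iota/\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-contr}(ii)]
Now $f_t,\bar f_t\le D^K\le e^D$ and $H\le K\iota$. Take $\hat\eta=\eta$. Nonnegativity of $\KL(\mathcal L(\psi_t)\|\eta)$ and convexity of $\varphi$ give
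\[
\Ent(\psi_t)-\Ent(\eta)\le\E[\varphi(\psi_t)-\varphi(\hat\psi)]\le\E[(\chi_t-1)(\psi_t-\hat\psi)].
\]
So the left side of \eqref{eq-E} is at most
\begin{equation}\label{eq-err}
\E\big[(1-a(s_t))\,\chi_t\,(\psi_t-\hat\psi)\big].
\end{equation}
By Lemma \ref{lem-mgf}, $\eta(|\psi|>\sqrt B\iota)\le2e^{-c\iota^2}$, which is eventually smaller than any power of $1/D$. By H\"older's inequality and $f_t\le D^K$, truncating $\psi_t-\hat\psi$ at $\pm2\sqrt B\iota$ changes \eqref{eq-err} by at most $1/D$ for large $D$.

By conditional independence, the truncated expression equals $\int(1-a(s))\phi(z)f_t\,d\Pi$ for some function $\phi$ with $|\phi|\le3\sqrt B\iota$. The same integral with $\bar f_t$ in place of $f_t$ vanishes, because $a$ has Gaussian mean $1$. We may therefore replace $f_t$ by $f_t-\bar f_t$.

The region $\{|s|>\iota\}$ contributes at most $1/D$ for large $D$, and elsewhere $|1-a(s)|\le C\iota^2$. Thus \eqref{eq-E} holds with
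\[
\mathcal E_t=\frac2D+C\sqrt B\,\iota^3\int|f_t-\bar f_t|\,d\Pi .
\]
By Lemma \ref{lem-local} and the choice of $B$,
\[
\int_0^4\kappa\,\mathcal E_t\,dt\le\frac2D+C\sqrt K\,\iota^4\sqrt{B/\Lambda}=\frac2D+C\sqrt{K/\iota}.
\]
This tends to $0$ as $D\to\infty$, and Proposition \ref{prop-second} completes the proof.
\end{proof}

\section{Convergence of the lifted kinetic scheme}
\subsection{Convergence in total variation}
Since $\pi P=\pi$, every bound of the form $\varrho\le M\pi$ is preserved by $P$.

\begin{lemma}\label{lem-const}
If $\varrho\le e^D\pi$, then $\TV(\varrho P^{n_0},\pi)\le\frac18$.
\end{lemma}
\begin{proof}
Let $j=n_0/2=\lceil4\iota\rceil$, so that $(3/4)^j\le1/D$. Theorem \ref{th-contr}(i) gives $\KL(\varrho P^j\|\pi)\le C\iota$. The density $f$ of $\varrho P^j$ with respect to $\pi$ then satisfies $\pi(f(\log f)_+)\le C\iota+1$.

By Markov's inequality there is a $K$, depending only on $l$, with $\varrho P^j(f>D^{K-1})\le\frac1{40}$. Conditioning on the complementary event gives a law $\varrho'\le D^K\pi$ with $\TV(\varrho P^j,\varrho')\le\frac1{40}$. By Theorem \ref{th-contr}(ii), for large $D$,
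\[
\KL(\varrho'P^j\|\pi)\le\frac{K\iota}D+\frac1{100}\le\frac1{50}.
\]
Pinsker's inequality gives $\TV(\varrho'P^j,\pi)\le\frac1{10}$, and $\frac1{10}+\frac1{40}=\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}: total variation]
Let $\varrho_n=\mathcal L(\theta_n)$. The initial cube lies in the unit ball, where $u\le|h(0)|^2+1+2^{l+1}L$. Its volume is $(4/d)^{d/2}$, and strong convexity gives $\int e^{-u}\le8^{d/2}$. So, for $C_0$ large, $\varrho_0\le e^{D/4}\pi$. The same bound then holds for every $\varrho_n$.

The sequence $\Delta_n=\TV(\varrho_n,\pi)$ is nonincreasing. Suppose that $\Delta_n\ge e^{-3D/4}$. The Jordan decomposition gives
\[
\varrho_n-\pi=\Delta_n(\varrho^+-\varrho^-),
\]
where $\varrho^\pm$ are probability measures with $\varrho^\pm\le\Delta_n^{-1}e^{D/4}\pi\le e^D\pi$. Applying Lemma \ref{lem-const} to both of them yields $\Delta_{n+n_0}\le\Delta_n/4$. The stated bound follows by induction.
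\end{proof}

\subsection{Convergence in Wasserstein distance}
\begin{proof}[Proof of Theorem \ref{th-main}: remaining claims]
For $0\le f\le e^{D/4}$ we have $f\log f\le(1+D/4)(f-1)_+$. Hence $\KL(\varrho_n\|\pi)\le D\Delta_n$, and (A1) gives the Wasserstein bound.

Take $n=n_0\lceil\log_4(2D/\eps^2)\rceil$. Since $De^{-3D/4}\le\eps^2/2$ for $C_0$ large, we get $D\Delta_n\le\eps^2/2$. This gives all three accuracy claims. Theorem \ref{th-cost} applies to each of the $n$ iterations, which gives the cost.
\end{proof}

\section{Proof of the lower bounds}
The notation of this section is independent of the previous ones, and $d$ is large in terms of $l$.

\subsection{The hard potentials}
For $\delta>0$ and $y\in\R^k$ define
\[
M_\delta(y)=\max\Big\{\ip py-\tfrac\delta2|p|^2:\ p_i\ge0,\ \textstyle\sum_ip_i\le1\Big\}.
\]
This function is convex and nonnegative. Its gradient is the maximizer $p$, which has norm at most $1$ and is $\delta^{-1}$-Lipschitz in $y$. Moreover,
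\begin{equation}\label{eq-smax}
\max_i(y_i)_+-\delta/2\le M_\delta(y)\le\max_i(y_i)_+ .
\end{equation}
The optimality conditions give $p_i=(y_i-t)_+/\delta$ for some $t\ge\max\{0,\max_jy_j-\delta\}$. Hence
\begin{equation}\label{eq-inactive}
y_i\le0\quad\text{or}\quad y_i\le\max_{j\ne i}y_j-\delta\qquad\Longrightarrow\qquad p_i=0 .
\end{equation}
When $p_i=0$, deleting coordinate $i$ changes neither the value nor the rest of the gradient.

Fix a small constant $c_0=c_0(l)$ and let $\sigma=48\sqrt{\log d}$. For part (i) of Theorem \ref{th-lower} take $k=\lfloor c_0d^{\frac{l+1}{l+2}}/\sigma\rfloor$. For part (ii) take $k=\lfloor c_0\min\{d^{l/4},d^{\frac{l+1}{l+2}}/\sigma\}\rfloor$. Set
\[
G=40k\sigma,\qquad \delta_1=\frac\sigma k,\qquad \delta_2=\frac d{200G}.
\]
Then $k\to\infty$, $k\sigma^2=o(d)$, $G\le d^{\frac{l+1}{l+2}}/200$, and $\delta_2\ge d^{\frac1{l+2}}\ge4\sigma$.

Given orthonormal vectors $a_1,\dots,a_k\in\R^d$ and offsets $o_1,\dots,o_k\in[\sigma,2\sigma]$, let
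\begin{gather*}
F_1(x)=G\,M_{\delta_1}\big((o_i-\ip{a_i}x)_i\big),\qquad
F_2(x)=G\,M_{\delta_2}\big((-\delta_2-\ip{a_i}x)_i\big),\\
u(x)=\frac{|x|^2}2+\max_{0\le q\le1}\Big\{q\Big(F_1(x)+\frac{|x|^2}2-\frac d{50}\Big)+(1-q)F_2(x)-\frac{d}{100}q^2\Big\}.
\end{gather*}

\begin{lemma}\label{lem-class}
The potential $u$ belongs to the class in the corresponding part of Theorem \ref{th-lower}. Moreover, $u\ge|x|^2+F_1-3d/100$, with equality when $|x|^2\ge d/10$.
\end{lemma}
\begin{proof}
A maximum of convex functions is convex, so $u$ is $1$-strongly convex. The maximizer $q(x)$ is the projection onto $[0,1]$ of
\[
\frac{50}d\Big(F_1-F_2+\frac{|x|^2}2-\frac d{50}\Big).
\]
By \eqref{eq-smax}, $|F_1-F_2|\le G(2\sigma+\frac32\delta_2)\le d/100$. Hence $q=0$ when $|x|^2\le d/50$, and $q=1$ when $|x|^2\ge d/10$. Comparing with the choice $q=1$ proves the last assertion.

The gradient is
\[
h=x+q(\nabla F_1+x)+(1-q)\nabla F_2 ,
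\]
and $F_2=0$ when $|x|\le\delta_2$. So $h(x)=x$ on the ball of radius $r_0=\min\{\delta_2,\sqrt{d/50}\}\ge d^{1/(l+2)}$. Outside this ball, $|h(x)|\le2|x|+G\le|x|^{l+1}$. This proves Assumption \ref{A2} with $L=1$.

The map $h$ is locally Lipschitz, and almost everywhere
\[
\|\nabla h(x)\|_{\rm op}\le1+\frac G{\delta_2}\mathbf 1_{|x|\ge\delta_2}
+\Big(1+\frac G{\delta_1}+\frac{50(2G+\sqrt d)^2}d\Big)\mathbf 1_{|x|^2\ge d/50}.
\]
Here $G/\delta_2\le\delta_2^l/200$ and $1+G^2/d=o(d^{l/2})$. In case (ii), $G/\delta_1=40k^2\le\frac12(d/50)^{l/2}$ if $c_0$ is small. So in that case $\|\nabla h(x)\|_{\rm op}\le(1+|x|)^l$ almost everywhere, which implies \eqref{eq-LL} with $L=1$.
\end{proof}

Define the test sets
\begin{align*}
\mathcal T&=\{x:|x|\le2\sqrt d,\ \min_i\ip{a_i}x\ge\sigma/2\},\\
\mathcal T'&=\{x:|x|\le3\sqrt d,\ \min_i\ip{a_i}x\ge\sigma/4\}.
\end{align*}

\begin{lemma}\label{lem-mass}
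$\pi(\mathcal T)\ge0.99$.
\end{lemma}
\begin{proof}
Let $\gamma=\mathcal N(0,I_d/2)$ and $E=\{|x|^2\ge d/10,\ \min_i\ip{a_i}x\ge2\sigma\}$. Since $F_1=0$ on $E$, Lemma \ref{lem-class} gives
\[
\pi(\mathcal T^c)\le\gamma\big(e^{-F_1}\mathbf 1_{\mathcal T^c}\big)/\gamma(E).
\]
Under $\gamma$, the coordinates $\ip{a_i}x$ are independent, and each lies in $[2\sigma,3\sigma]$ with probability at least $e^{-9\sigma^2}$. Independently, the component of $x$ orthogonal to all $a_i$ has squared norm at least $d/10$ with probability at least $\frac12$. So $\gamma(E)\ge\frac12e^{-9k\sigma^2}$.

If some $\ip{a_i}x<\sigma/2$, then $F_1\ge G\sigma/4=10k\sigma^2$. Also $\gamma(|x|>2\sqrt d)\le e^{-d}$. Therefore $\pi(\mathcal T^c)\le2e^{-k\sigma^2}+2e^{9k\sigma^2-d}$, which tends to $0$.
\end{proof}

\subsection{Algorithms with few queries miss the test set}
\begin{proof}[Proof of Theorem \ref{th-lower}]
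Draw $(a_i)$ as a uniformly random orthonormal frame, and draw the $o_i$ independently and uniformly from $[\sigma,2\sigma]$. Suppose an algorithm has cost at most $k/400$. Truncate it after $Q=\lfloor k/20\rfloor$ queries, returning $0$ if it asks for more. By Markov's inequality, this changes its output with probability at most $1/20$.

Let $u^{(i)}$ be the potential obtained by deleting coordinate $i$ from both $F_1$ and $F_2$. Run the truncated algorithm on $u$ and on every $u^{(i)}$, with the same internal randomness. The run on $u^{(i)}$ does not involve $a_i$ or $o_i$. Write
\[
\ell_i(x)=o_i-\ip{a_i}x-\max_{j\ne i}\big(o_j-\ip{a_j}x\big),
\]
and consider three events.
\begin{itemize}
\item $\mathcal A_i$: some query or the output $x$ of the run on $u^{(i)}$ has $|x|\le3\sqrt d$ and $|\ip{a_i}x|\ge\sigma/4$. Given everything else, $a_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound gives $\mathbb P(\mathcal A_i)\le2(Q+1)e^{-\sigma^2/576}=2(Q+1)d^{-4}$.
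\item $\mathcal B_i$: some query $x$ of the run on $u^{(i)}$ has $\ell_i(x)\in[-\delta_1,0]$. Since $o_i$ is independent of everything else, $\mathbb P(\mathcal B_i)\le Q\delta_1/\sigma=Q/k$.
\item $\mathcal C_i$: some query $x$ of the run on $u$ has $\ell_i(x)>0$. Each query has at most one such index, so at most $Q$ of these events occur.
\end{itemize}

Suppose that none of $\mathcal A_i,\mathcal B_i,\mathcal C_i$ occurs for some $i$. We show by induction that the runs on $u$ and $u^{(i)}$ coincide. At a common query $x$ we have $\ell_i(x)<-\delta_1$, so coordinate $i$ is inactive in $F_1$ by \eqref{eq-inactive}. If $|x|\le3\sqrt d$, then $-\delta_2-\ip{a_i}x<0$, so it is inactive in $F_2$ too. If $|x|>3\sqrt d$, then $q=1$ near $x$ for both potentials, and $F_2$ plays no role. In either case the oracle gives the same answer to both runs.

The two outputs therefore agree. Since $\mathcal A_i$ does not occur, this common output is not in $\mathcal T'$.

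Consequently, the truncated algorithm lands in $\mathcal T'$ only if some $\mathcal A_i$ occurs, or at least $k-Q$ of the $\mathcal B_i$ occur. By a union bound and Markov's inequality, the original algorithm lands in $\mathcal T'$ with probability at most
\[
\frac1{20}+\frac{2k(Q+1)}{d^4}+\frac Q{k-Q}\le0.11 .
\]
So for some instance its output law $\varrho$ has $\varrho(\mathcal T')\le0.11$. By Lemma \ref{lem-mass},
\[
\TV(\varrho,\pi)\ge0.88,\qquad \Wa(\varrho,\pi)\ge\sqrt{0.88}\,\min\{\sqrt d,\sigma/4\}>1 .
\]
Hence any algorithm that samples from the class has cost greater than $k/400$.
\end{proof}

\appendix
\section{Appendix}
We use the entropy inequality
\begin{equation}\label{eq-DV}
\varrho(S)\le\KL(\varrho\|\varrho')+\log\varrho'(e^S),
\end{equation}
valid for probability measures $\varrho,\varrho'$ and measurable $S\ge0$, and the following standard results.
\begin{enumerate}
\item[(A1)] (Talagrand's inequality \cite{ov}.) If $u$ is $1$-strongly convex, then $\Wa^2(\varrho,\pi)\le2\KL(\varrho\|\pi)$ for every probability measure $\varrho$.
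\item[(A2)] (Brenier and McCann; see \cite[Theorems 2.12 and 4.8]{villani}.) If $p,\hat p$ are probability densities with finite second moments, the $\Wa$-optimal coupling is given by the gradient $T$ of a convex function. Its almost-everywhere derivative satisfies $p=\hat p(T)\det\nabla T$ at $p$-almost every point.
\item[(A3)] (\cite[Proposition 8.1.8]{ags}.) Let $(p_t)$ be a weakly continuous family of probability measures on a compact time interval, solving $\partial_tp+\nabla\!\cdot(pb)=0$. Suppose that $b$ is $C^1$ and $\iint|b_t|\,dp_t\,dt<\infty$. Then the flow of $b$ exists on the whole interval from $p_0$-almost every point, and it carries $p_0$ to $p_t$.
\end{enumerate}
The second bound in the next lemma is from \cite{fmw}. We include its short proof.

\begin{lemma}\label{lem-mgf}
For $|\vartheta|\le\frac14$ and $B\ge4$,
\[
\pi(e^{u/2})\le2^d,\qquad \pi\big(e^{\vartheta(u-\pi(u))}\big)\le e^{d\vartheta^2},\qquad \int e^{\vartheta t}\eta(dt)\le e^{8B\vartheta^2}.
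\]
\end{lemma}
\begin{proof}
Let $x^*$ minimize $u$. Then $u((x+x^*)/2)\le u(x)/2$, and a change of variables gives the first bound.

The function $(x,b)\mapsto b\,u(x/b)$ is convex for $b>0$. By Pr\'ekopa's theorem, $b\mapsto d\log b+\log\int e^{-bu}$ is concave. Comparing its value at $1-\vartheta$ with its tangent at $1$ gives
\[
\log\pi\big(e^{\vartheta(u-\pi(u))}\big)\le d\big(-\vartheta-\log(1-\vartheta)\big)\le d\vartheta^2 .
\]

In terms of Euler's Gamma function, the last integral in the statement equals $\Gamma(\frac B2+B\vartheta)\Gamma(\frac B2-B\vartheta)/\Gamma(\frac B2)^2$. The bound follows because $(\log\Gamma)''\le8/B$ on $[B/4,\infty)$.
\end{proof}

\end{document}
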